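\documentclass[journal,10pt]{IEEEtran}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\hx}{\hat{\mathbf{x}}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Short Convergence Proof for the\\ Inverse Particle Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In counter-adversarial systems, an inverse filter lets a tracked agent infer what its tracker believes. Singh, Chattopadhyay and Mishra introduced the inverse particle filter (I-PF), which redraws its $N$ particles until their mean likelihood reaches a threshold. Their main theorem bounds the fourth moment of its error by $O(N^{-2})$ for a class of unbounded test functions. We give a short, self-contained proof with explicit constants. It rests on one pathwise inequality: the error after any number of redraws is controlled by the errors of the \emph{first} draw on two \emph{bounded} functions. The law of the redrawn particles is never needed, and no moments of the test function are propagated in time. The same argument shows that, almost surely, no redraw occurs within a fixed horizon once $N$ is large. An example shows that the termination claim of the theorem must be read in this probabilistic sense.
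\end{abstract}

\section{Introduction}
A cognitive sensor, or `attacker', tracks a target with a forward Bayesian filter and acts on the resulting estimate. The target, or `defender', observes these actions in noise and tries to recover that estimate. This is the \emph{inverse filtering} problem \cite{kr}. For non-linear and non-Gaussian models, Singh, Chattopadhyay and Mishra \cite{scm} approximate its solution by the inverse particle filter (I-PF). Their main result, \cite[Theorem~1]{scm}, is the $L^4$ convergence of the I-PF to the optimal inverse filter. It also appears in the thesis \cite[Theorem~7.1]{thesis}.

Two features set this theorem apart from the textbook analysis of particle filters (PFs). First, the test function may be unbounded, so that the state estimate itself is covered. Second, the particles are redrawn until they jointly pass a likelihood test, which changes their law and makes them dependent. We show that one elementary inequality handles both features.

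\subsection{Prior Art}
For bounded test functions and no redrawing, PF error bounds follow from a well-known induction over sampling, weighting and resampling \cite{cd}; see \cite{ms16} for an $L^4$ version. Hu, Sch\"on and Ljung treated unbounded functions for a PF with threshold redrawing, first in $L^4$ \cite{hsl08} and then in $L^p$ \cite{hsl11}. Mbalawata and S\"arkk\"a \cite{ms14} extended that proof to general importance distributions.

The proof in \cite{scm} follows \cite{hsl08} and comprises seven lemmas and four claims. It compares the law of the accepted particles with the proposal law and splits the prediction error into three terms. Alongside the induction on the error, it runs a second induction on the empirical fourth moment of the test function.

Several of our ingredients are borrowed. The outline of the induction, Lemma~\ref{lem:avg} and the ratio identity \eqref{eq:ratio} are standard \cite{cd,ms16}. Assigning the zero measure to a failed particle system is customary in Feynman--Kac theory \cite{dm}. Multiplying an a priori bound on a ratio by the error of its denominator is a known device in importance sampling \cite{dl,apss}. Comparing an adaptive particle method with a non-adaptive one outside a rare event is the approach of \cite{ddj} to adaptive resampling. Finally, the first estimate in \eqref{eq:apriori} already occurs as an intermediate factor in the proof of \cite[Claim~2]{scm}. What we add is Lemma~\ref{lem:path}, which combines these ideas to remove the redraw loop from the analysis.

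\subsection{Our Contributions}
\noindent\textbf{1) Reduction to the first draw.} If the first draw is accepted, the usual ratio identity applies. If it is rejected, its error on the likelihood exceeds a fixed margin, so a constant multiple of that error dominates the error of whichever draw is eventually kept. No conditioned distribution has to be studied.

\noindent\textbf{2) A single induction.} The threshold bounds the fourth moment of the test function under the weighted particles on every run. Hence the second induction is unnecessary, and the induction hypothesis is applied only to bounded functions.

\noindent\textbf{3) Explicit guarantees.} We obtain the error bound of \cite{scm} for every $N$, under fewer assumptions, with a one-line recursion for the constant. We also bound the probability of a redraw, and show that an infinite loop can have positive probability for every fixed $N$.

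Sections~\ref{sec:opt} and \ref{sec:ipf} recall the model and the algorithm. Section~\ref{sec:conv} states and discusses the theorem, and Section~\ref{sec:sum} concludes. The Appendix contains the entire proof.

All test functions are real-valued and measurable. We write $\ip{\nu}{f}=\int f\,d\nu$ and $\|f\|_\infty=\sup|f|$. For a random variable $U$, we write $\|U\|_4=(\E|U|^4)^{1/4}$. The Gaussian density with mean $\mu$ and variance $\sigma^2$ is $\mathcal{N}(\cdot\,;\mu,\sigma^2)$.

\section{Optimal Inverse Filter}\label{sec:opt}
\subsection{System model}
We use the model of \cite{scm}. At time $k$, the defender knows its own state $\bx_k$. The attacker observes $\by_k$ and updates its estimate $\hx_k$, and the defender then observes $\ba_k$, where
\begin{equation*}
\by_k\sim\rho(\cdot|\bx_k),\quad \hx_k=T_k(\hx_{k-1},\by_k),\quad \ba_k\sim\beta(\cdot|\hx_k).
\end{equation*}
The densities $\rho,\beta$ and the forward filter $T_k$ are known. The states $\bx_k$ and observations $\ba_k$ are fixed throughout, so probabilities and expectations refer only to the randomness of the algorithm.

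\subsection{Optimal inverse filter}
Write $\bz=(\hx,\by)$. Define the likelihood $\beta_k(\bz)=\beta(\ba_k|\hx)$ and the Markov kernel
\begin{equation*}
Q_kf(\bz)=\int f\big(T_k(\hx,\by'),\by'\big)\,\rho(\by'|\bx_k)\,d\by'.
\end{equation*}
This kernel is denoted $\delta_T\rho$ in \cite{scm}. It satisfies $\|Q_kf\|_\infty\le\|f\|_\infty$. Let $\pi_{0|0}$ be the product of the defender's prior for $\hx_0$ and $\rho(\cdot|\bx_0)$. The prediction and posterior distributions of $(\hx_k,\by_k)$ are given by
\begin{align}
\ip{\pi_{k|k-1}}{f}&=\ip{\pi_{k-1|k-1}}{Q_kf},\label{eq:pred}\\
\ip{\pi_{k|k}}{f}&=\ip{\pi_{k|k-1}}{\beta_kf}/m_k,\label{eq:upd}
\end{align}
where $m_k=\ip{\pi_{k|k-1}}{\beta_k}$.

\section{Inverse PF}\label{sec:ipf}
The I-PF starts from $N$ independent samples $\bz_0^i\sim\pi_{0|0}$, with empirical distribution $\pi^N_{0|0}$. At time $k\ge1$, given a threshold $\gamma_k>0$, it performs four steps.

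\noindent\textit{1) Sampling:} Draw a batch $\overline{\bz}^i_k\sim Q_k(\cdot|\bz^i_{k-1})$, independently for $1\le i\le N$.

\noindent\textit{2) Modification:} If $\frac1N\sum_i\beta_k(\overline{\bz}_k^i)<\gamma_k$, reject the batch and repeat step~1. Otherwise accept it and call it $\{\widetilde{\bz}_k^i\}$.

\noindent\textit{3) Weight computation:} Define $\widetilde\pi^N_{k|k}$ by
\begin{equation*}
\ip{\widetilde\pi^N_{k|k}}{f}=\frac{\sum_i\beta_k(\widetilde{\bz}_k^i)f(\widetilde{\bz}_k^i)}{\sum_i\beta_k(\widetilde{\bz}_k^i)}.
\end{equation*}

\noindent\textit{4) Resampling:} Draw $\bz_k^1,\dots,\bz_k^N$ independently from $\widetilde\pi^N_{k|k}$. Their empirical distribution is the output $\pi^N_{k|k}$.

We let $\overline\pi^N_{k|k-1}$ denote the empirical distribution of the \emph{first} batch drawn at time $k$, whether or not it is accepted. If the loop in steps 1--2 never ends at time $k$, we say that the run \emph{stalls}. In that case $\widetilde\pi^N_{k|k}$, $\pi^N_{k|k}$ and all particle measures at later times are defined to be zero. Our error bounds include the stalled runs, so they remain valid when the expectation is restricted to the event that the run does not stall.

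\section{Convergence guarantees}\label{sec:conv}
Fix a horizon $k$. We use the following conditions.

\noindent\textbf{A1.} $\gamma_s>0$ and $\Delta_s\doteq m_s-\gamma_s>0$ for $1\le s\le k$.

\noindent\textbf{A2.} $b_s\doteq\|\beta_s\|_\infty<\infty$ for $1\le s\le k$.

\noindent\textbf{A3.} If $k\ge1$, the test function $\phi$ satisfies $\|\beta_k\phi^4\|_\infty<\infty$.

\noindent These follow from the assumptions of \cite{scm}, which also require $\rho$ to be bounded and \textbf{A3} to hold at the earlier times. As there, put
\begin{equation*}
\|\phi\|_{k,4}=\max\Big\{1,\ \max_{0\le s\le k}\ip{\pi_{s|s}}{\phi^4}^{1/4}\Big\}.
\end{equation*}
In almost sure statements, the runs for $N=1,2,\dots$ may be placed on a common probability space in any manner.

\begin{theorem}[I-PF convergence]\label{thm:main}
Assume \textbf{A1} and \textbf{A2}, and set
\begin{equation}
c_0=3,\qquad c_s=3+3(3+c_{s-1})\,b_s/\Delta_s.\label{eq:c}
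\end{equation}
\textit{1)} The probability that any batch is rejected up to time $k$ is at most $N^{-2}\sum_{s=1}^kc_s^4$. Almost surely, for all sufficiently large $N$, the I-PF makes no redraw up to time $k$, and in particular does not enter an infinite loop.

\noindent\textit{2)} If $\phi$ satisfies \textbf{A3}, then for every $N\ge1$,
\begin{equation}
\E\big|\ip{\pi^N_{k|k}}{\phi}-\ip{\pi_{k|k}}{\phi}\big|^4\le C_{k|k}\frac{\|\phi\|_{k,4}^4}{N^2},\label{eq:main}
\end{equation}
where $C_{0|0}=81$ and $C_{k|k}=c_k^4\|\beta_k\phi^4\|_\infty/\gamma_k$ for $k\ge1$.
\end{theorem}
\begin{proof}
The proof is given in the Appendix.
\end{proof}

\begin{corollary}
Under \textbf{A1}--\textbf{A3} with $k\ge1$, $\ip{\pi^N_{k|k}}{\phi}\to\ip{\pi_{k|k}}{\phi}$ almost surely as $N\to\infty$.
\end{corollary}
\begin{proof}
By \eqref{eq:ind} below, the sum over $N$ of the fourth powers of the errors has finite mean. Its terms therefore tend to zero almost surely.
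\end{proof}

\begin{remark}[Meaning of termination]\label{rem:loop}
The statement in \cite{scm} excludes an infinite loop for large $N$ without specifying a probabilistic sense. The estimate derived for it, in the proof of \cite[Lemma~5]{scm}, is a probability bound of order $N^{-2}$, as in part~1. The stronger reading, that stalling has probability zero for all $N$ beyond a deterministic value, is false. To see this, take a scalar model with a standard Gaussian prior for $\hat x_0$ and
\begin{gather*}
\rho(y|x)=\mathcal{N}(y;x,1),\qquad \beta(a|\hat x)=\mathcal{N}(a;\hat x,1),\\
T_1(\hat x,y)=\hat x+\tanh(y-\hat x).
\end{gather*}
All assumptions of \cite{scm} hold for $k=1$, $\phi=\hat x$ and any $\gamma_1\in(0,m_1)$. Choose $L$ such that $\beta(a_1|u)<\gamma_1$ for $u>L$. For every $N$, with positive probability all the $\hat x_0^i$ exceed $L+1$. Every proposed estimate then exceeds $L$, so every batch is rejected.

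On the other hand, suppose that $Q_s(\{\beta_s\ge\gamma_s\}|\bz)>0$ for all $\bz$ and $s\le k$. Given the past, the attempts at time $s$ are then independent trials with a common positive success probability, so the loop ends almost surely for every $N$.
\end{remark}

\begin{remark}[Dependence of $C_{k|k}$ on $\phi$]
The constant in \cite{scm} also depends on $\phi$, through $\|\beta\phi\|_\infty$ and $\|\beta\phi^4\|_\infty$ (see Claims~1 and 2 there). Ours depends on $\phi$ only through $\|\beta_k\phi^4\|_\infty$. For $k\ge1$, the proof gives \eqref{eq:main} without the factor $\|\phi\|^4_{k,4}\ge1$, and also with $\widetilde\pi^N_{k|k}$ in place of $\pi^N_{k|k}$.
\end{remark}

\begin{remark}[Redraw rule]
The accepted particles are conditioned on a joint event, so in general they are not independent given the past. The proof of \cite[Lemma~6]{scm} applies an inequality for conditionally independent variables to them. This issue does not arise here, because all we use about a replacement batch is that it meets the threshold. It could even be drawn from a different proposal. Likewise, $Q_k$ may be any Markov kernel, so the proof also covers the forward bootstrap PF with threshold redrawing.
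\end{remark}

\section{Summary}\label{sec:sum}
The convergence of the I-PF follows from a fourth-moment bound for averages and one pathwise inequality. The threshold $\gamma_k$ limits the size of any weighted estimate, and the margin $m_k-\gamma_k$ lets every rejection be charged to the error of the first draw. Together, these facts reduce the theorem to the usual induction for bounded functions.

\appendix[Proof of Theorem~\ref{thm:main}]
\subsection{Preliminaries to the proof}
\begin{lemma}\label{lem:avg}
Suppose that, given a $\sigma$-algebra $\mathcal{G}$, the variables $\xi_1,\dots,\xi_N$ are independent and $\E[\xi_i^4|\mathcal{G}]\le B^4$ for a constant $B$. Then
\begin{equation*}
\Big\|\frac1N\sum_{i=1}^N\big(\xi_i-\E[\xi_i|\mathcal{G}]\big)\Big\|_4\le\frac{3B}{\sqrt N}.
\end{equation*}
\end{lemma}
\begin{proof}
Let $\zeta_i=\xi_i-\E[\xi_i|\mathcal{G}]$, so that $\E[\zeta_i^4|\mathcal{G}]\le(2B)^4$. In the expansion of $(\sum_i\zeta_i)^4$, a term in which some index occurs exactly once has conditional mean zero. There are $N+3N(N-1)\le3N^2$ other terms. Each has conditional mean at most $16B^4$ by the Cauchy--Schwarz inequality, and $48\le3^4$.
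\end{proof}

For $k\ge1$ and bounded $f$, define
\begin{align*}
e_k(f)&=\ip{\overline\pi^N_{k|k-1}-\pi_{k|k-1}}{f},\\
R_k&=\big\{\ip{\overline\pi^N_{k|k-1}}{\beta_k}<\gamma_k\big\}.
\end{align*}
Thus $e_k$ is the error of the first batch, and $R_k$ is the event that this batch is rejected or that the run stalled earlier. Since $\ip{\pi_{k|k-1}}{\beta_k}=\gamma_k+\Delta_k$, we have
\begin{equation}
|e_k(\beta_k)|>\Delta_k\quad\text{on }R_k.\label{eq:margin}
\end{equation}
We measure a test function by $B_0(\phi)=\ip{\pi_{0|0}}{\phi^4}^{1/4}$ and
\begin{equation*}
B_k(\phi)=\min\big\{\|\phi\|_\infty,\ (\|\beta_k\phi^4\|_\infty/\gamma_k)^{1/4}\big\},\quad k\ge1.
\end{equation*}

\begin{lemma}\label{lem:path}
Assume \textbf{A1} and \textbf{A2}. Let $k\ge1$ and $B=B_k(\phi)<\infty$. Then $\|\beta_k\phi\|_\infty\le b_kB$, and on every run,
\begin{gather}
\ip{\widetilde\pi^N_{k|k}}{\phi^4}\le B^4,\qquad\ip{\pi_{k|k}}{\phi^4}\le B^4,\label{eq:apriori}\\
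\big|\ip{\widetilde\pi^N_{k|k}-\pi_{k|k}}{\phi}\big|\le\frac{|e_k(\beta_k\phi)|+2B|e_k(\beta_k)|}{\Delta_k}.\label{eq:path}
\end{gather}
\end{lemma}
\begin{proof}
The bound on $\beta_k\phi$ and \eqref{eq:apriori} are immediate if $B=\|\phi\|_\infty$. Otherwise $\beta_k\phi^4\le\gamma_kB^4$. Since $\gamma_k<m_k\le b_k$, this gives $(\beta_k\phi)^4\le b_k^4B^4$. It also gives \eqref{eq:apriori}, because each integral there is either zero or of the form $\ip{\nu}{\beta_k\phi^4}/\ip{\nu}{\beta_k}$ for a probability measure $\nu$ with $\ip{\nu}{\beta_k}\ge\gamma_k$.

By \eqref{eq:apriori} and Jensen's inequality, both $\ip{\widetilde\pi^N_{k|k}}{\phi}$ and $\ip{\pi_{k|k}}{\phi}$ lie in $[-B,B]$. The left side of \eqref{eq:path} is thus at most $2B$, so \eqref{eq:path} holds on $R_k$ by \eqref{eq:margin}.

Outside $R_k$ the first batch is accepted, so
\begin{equation*}
\ip{\overline\pi^N_{k|k-1}}{\beta_k\phi}=\ip{\widetilde\pi^N_{k|k}}{\phi}\,\big(m_k+e_k(\beta_k)\big).
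\end{equation*}
Subtracting $\ip{\pi_{k|k-1}}{\beta_k\phi}=m_k\ip{\pi_{k|k}}{\phi}$, which is \eqref{eq:upd}, yields
\begin{equation}
m_k\ip{\widetilde\pi^N_{k|k}-\pi_{k|k}}{\phi}=e_k(\beta_k\phi)-\ip{\widetilde\pi^N_{k|k}}{\phi}\,e_k(\beta_k).\label{eq:ratio}
\end{equation}
Since $m_k\ge\Delta_k$, \eqref{eq:path} holds in this case too.
\end{proof}

\subsection{Proof of the theorem}
We show by induction on $k$ that, whenever $B_k(\phi)<\infty$,
\begin{equation}
\big\|\ip{\pi^N_{k|k}-\pi_{k|k}}{\phi}\big\|_4\le\frac{c_kB_k(\phi)}{\sqrt N}.\label{eq:ind}
\end{equation}
In each use of Lemma~\ref{lem:avg}, $\mathcal{G}$ is generated by everything that precedes the draw in question. We take $\xi_i=0$ on the $\mathcal{G}$-measurable event that the run has already stalled.

\noindent\textbf{Initialization:} For $k=0$, \eqref{eq:ind} is Lemma~\ref{lem:avg} with $\xi_i=\phi(\bz_0^i)$. Now let $k\ge1$, assume \eqref{eq:ind} at time $k-1$, and put $B=B_k(\phi)$.

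\noindent\textbf{First draw:} For bounded $f$, \eqref{eq:pred} gives
\begin{align*}
e_k(f)={}&\big[\ip{\overline\pi^N_{k|k-1}}{f}-\ip{\pi^N_{k-1|k-1}}{Q_kf}\big]\\
&+\ip{\pi^N_{k-1|k-1}-\pi_{k-1|k-1}}{Q_kf}.
\end{align*}
Apply Lemma~\ref{lem:avg} to the bracket, with $\xi_i$ the value of $f$ at the $i$-th particle of the first batch. Apply the induction hypothesis to the last term, noting that $B_{k-1}(Q_kf)\le\|Q_kf\|_\infty\le\|f\|_\infty$. This gives
\begin{equation}
\|e_k(f)\|_4\le(3+c_{k-1})\|f\|_\infty/\sqrt N.\label{eq:first}
\end{equation}

\noindent\textbf{Modification and weight computation:} Take $L^4$ norms in \eqref{eq:path} and use \eqref{eq:first} for the bounded functions $\beta_k\phi$ and $\beta_k$:
\begin{equation}
\big\|\ip{\widetilde\pi^N_{k|k}-\pi_{k|k}}{\phi}\big\|_4\le\frac{3(3+c_{k-1})\,b_k}{\Delta_k}\,\frac{B}{\sqrt N}.\label{eq:weight}
\end{equation}

\noindent\textbf{Resampling:} The variables $\xi_i=\phi(\bz_k^i)$ are conditionally independent with conditional mean $\ip{\widetilde\pi^N_{k|k}}{\phi}$. Their conditional fourth moments are at most $B^4$ by \eqref{eq:apriori}. Lemma~\ref{lem:avg} therefore gives
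\begin{equation}
\big\|\ip{\pi^N_{k|k}-\widetilde\pi^N_{k|k}}{\phi}\big\|_4\le3B/\sqrt N.\label{eq:res}
\end{equation}
Adding \eqref{eq:weight} and \eqref{eq:res} proves \eqref{eq:ind} with the constant \eqref{eq:c}.

\noindent\textbf{Conclusion:} For part~2, raise \eqref{eq:ind} to the fourth power. If $k\ge1$, use $B_k(\phi)^4\le\|\beta_k\phi^4\|_\infty/\gamma_k$ and $\|\phi\|_{k,4}\ge1$. If $k=0$, use $B_0(\phi)\le\|\phi\|_{0,4}$; there is nothing to prove when the latter is infinite.

For part~1, a rejection at time $s$ implies $R_s$. By \eqref{eq:margin}, Markov's inequality and \eqref{eq:first},
\begin{equation*}
\mathbb{P}(R_s)\le\frac{\|e_s(\beta_s)\|_4^4}{\Delta_s^4}\le\frac{(3+c_{s-1})^4b_s^4}{\Delta_s^4N^2}\le\frac{c_s^4}{N^2}.
\end{equation*}
Summing over $s\le k$ gives the stated probability bound. That bound is summable in $N$. By the Borel--Cantelli lemma, almost surely only finitely many of the runs reject a batch up to time $k$. \hfill$\square$

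\end{document}
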